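# Hidden Contexts with Feedback: Sharp Limits for Marked Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabel and Runge reduce causal discovery with unobserved contexts to a marked independence test, which decides whether a link is absent, present, or present only part of the time. They test directly, without locating regimes, and prove consistency for exogenous contexts. We determine how far direct testing can go when the context may react to past data. We study one link with at most $k$ regimes and mean segment length at least $\ell$. Its non-zero coefficients are of one small order $\Delta$, and a link that switches off spends a non-vanishing fraction of time both on and off.

For binary data, the critical segment length is of order $\Delta^{-2+2^{3-2k}}$. Below it, a link that switches off and a link that never does can produce exactly the same law of data. Above it, an explicit test attains the minimax sample-size up to constants. For linear Gaussian data we find the minimax sample-size, up to constants, for every $\ell$. For two binary regimes, the distribution of per-block scores used by Rabel and Runge can be uninformative up to $\ell\approx\Delta^{-2}$, ignoring a logarithm. The required persistence can be lowered to $\Delta^{-3/2}$, and no further.

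*Keywords:* causality, endogenous contexts, persistence, identifiability, minimax testing.

## 1 Introduction

Causal links often change with a context that nobody records, and the context often responds to the system it governs. Soil dries out because of past weather, and a controller changes mode because of past readings.

Rabel and Runge [1] approach hidden contexts through a *marked conditional independence test* (mCIT). Its three outcomes are global independence, global dependence, and a *true regime*, in which the link is sometimes off. The difficult step is to separate a true regime from a *weak regime*, in which the link changes but never vanishes. One of their guiding principles is to test directly, without assigning data points to regimes. Their convergence theorem [1, Thm. 2] covers exogenous contexts whose segments grow arbitrarily slowly. They also ask how the framework extends to system-driven contexts, which are often persistent too [1, §B.2].

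**Challenges:** For an effect of size $\Delta$, a single segment can be classified once its length $\ell$ exceeds about $\Delta^{-2}$. Direct testing is most valuable below this length. For exogenous contexts it works down to constant $\ell$ (Rmk. 3.4).

Lagged feedback looks harmless, because it creates no selection bias when the context is observed. With a hidden context, however, each data point shifts the observer's belief about the regime, and well-timed switches can undo that shift. The question is how few switches suffice to conceal the graph.

**Contributions:** For the single-link model of §3, we

- determine the persistence at which the mCIT becomes identifiable on binary data (Thm. 1). Its exponent is $3/2,\ 15/8,\ 63/32,\dots$ for $k=2,3,4,\dots$ regimes, so it approaches the single-segment exponent $2$ exponentially fast.
- determine the minimax sample-size above this threshold, and for all $\ell$ on linear Gaussian data (Thms. 1 and 2). These rates remain the same if all switches must be at least $\ell$ steps apart.
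- show that on binary data the reduction in [1] to a distribution of per-block scores cannot reach the threshold, for any block-size and any score that ignores the order within blocks (Thm. 3).

For two regimes the sample-sizes are as follows. Entries and boundaries hold up to constants.

| Persistence | Exogenous (upper bound) | Feedback, Gaussian | Feedback, binary |
|---|---|---|---|
| $1\ll\ell\ll\Delta^{-1}$ | $\ell^{-2}\Delta^{-6}$ | $\Delta^{-6}$ | $\infty$ |
| $\Delta^{-1}\ll\ell\ll\Delta^{-3/2}$ | $\ell^{-2}\Delta^{-6}$ | $\ell^{-2}\Delta^{-8}$ | $\infty$ |
| $\Delta^{-3/2}\ll\ell\ll\Delta^{-2}$ | $\ell^{-2}\Delta^{-6}$ | $\ell^{-6}\Delta^{-14}$ | $\ell^{-6}\Delta^{-14}$ |
| $\Delta^{-2}\ll\ell$ | $\Delta^{-2}$ | $\Delta^{-2}$ | $\Delta^{-2}$ |

## 2 Related Literature

The closest work is [1], which gives two **impossibility results**. The first concerns data without any ordering. The second concerns uniform error control when parameters have no gap around zero. Our lower bounds hold with both persistence and a gap. They do not contradict the positive results of [1], which assume exogenous contexts.

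**Endogenous contexts** are treated in [2] when they are observed. The recent identifiability theory of [3] allows general hidden regime dynamics, but excludes dependence on past observations.

For **finite mixtures**, groups of $2k-1$ samples identify $k$ components [4]. Without grouping, the worst-case parametric rate is $N^{-1/(4k-2)}$ [5, 6]. We borrow moment matching and the method of moments from this literature, and the first phase of Thm. 2 is its rate. Minimax rates for **hidden Markov models** [7, 8] quantify the gain from memory when the hidden chain evolves independently of the data. In **adversarial change-point detection** [9], the adversary contaminates observations. Here it only chooses when to switch.

Several **ingredients** have precedents. Posterior matching [10] uses feedback to keep a channel's output IID, and hiding a drift [11] is a continuous-time relative. Lazy online algorithms [12] follow a moving distribution with few switches. The cost of confining a random walk to a band is classical [13]. To our knowledge, the hierarchy of bands below, the matching test and the resulting exponents are new.

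## 3 Underlying Model

### 3.1 Contexts with Feedback

We observe $W_t=(X_t,Y_t)$ and consider two families $P_\theta$:

- **Binary:** $X,Y\in\{\pm1\}$ with $P_\theta(x,y)=(1+\theta xy)/4$.
- **Gaussian:** $Y=\theta X+\eta$, with $X,\eta$ independent standard normals.

In both families, $X$ and $Y$ are independent exactly when $\theta=0$.

**Definition 3.1 (Process).** A process consists of a filtration $(\mathcal F_t)$, coefficients $\theta_t$ that are $\mathcal F_{t-1}$-measurable, and adapted data $W_t$ with conditional law $P_{\theta_t}$ given $\mathcal F_{t-1}$. It *switches* at $t$ if $\theta_{t+1}\ne\theta_t$.

Thus the context may depend on past data and on noise of its own. Only the $W_t$ are observed.

### 3.2 Assumptions and Goals

Fix $k\ge2$, a gap $0<\gamma\le1/k$ and a regime-fraction $0<a\le1/(4k)$. Constants $c,C,\Delta_0>0$, and those hidden in $\asymp$, depend only on $(k,\gamma,a)$. Throughout, $0<\Delta\le\Delta_0$ and $\ell\ge1$ is an integer.

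**Definition 3.2 (Admissible Paths).** A path $\theta_1,\dots,\theta_N$ is *admissible* if

1. it takes at most $k$ values, each either zero or of absolute value in $[\gamma\Delta,\Delta]$;
2. it has at most $N/\ell$ switches;
3. its fraction of zeros is $1$, is $0$, or lies in $[a,1-a]$.

Its *mark* in the three cases of condition 3 is $0$, $1$ and $\mathfrak R$, respectively. It is *strictly admissible* if, in addition, any two switches are at least $\ell$ steps apart.

**Definition 3.3 (Minimax Sample-Size).** A test *succeeds* at sample-size $N$ if, for each mark $T$ and each process whose path is almost surely admissible with mark $T$, it returns $T$ with probability at least $2/3$. Let $N^*$ be the least number such that some test succeeds at each $N\ge N^*$, with $N^*=\infty$ if there is none. Define $N^*_{\rm strict}\le N^*$ in the same way from strictly admissible paths.

Tests may use $k,\gamma,a,\ell,\Delta$. Different marks correspond to different sets of context-specific graphs, so our lower bounds apply to any method that recovers those graphs.

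Write
$$m=2k-1,\qquad \rho=\min(1,\ell\Delta^2),\qquad \ell_k=\Delta^{-2+2^{3-2k}}.$$
The number $\rho$ measures the information in one segment. For $0<z\le1$ put
$$h_i(z)=z^{2^i-1},\qquad n(z)=\min_{0\le i\le m-1}\big(\Delta^{m-i}h_i(z)\big)^{-2}.$$
Let $r(z)$ be the number of $i\in\{1,\dots,m-1\}$ with $z^{2^{i-1}}\ge\Delta$. We have
$$h_i=z\,h_{i-1}^2,\qquad h_i/h_{i-1}=z^{2^{i-1}}. \tag{1}$$
Hence the minimum defining $n(z)$ is attained at $i=r(z)$. Multiplying $z$ by a constant changes $n(z)$ by at most a constant factor.

**Remark 3.4 (Exogenous Benchmark).** For a deterministic path, the standard method of moments applies. Cut the data into blocks of length $B=\lfloor\varepsilon\rho\Delta^{-2}\rfloor$, and multiply the block means of $X_tY_t$ over disjoint groups of $j$ consecutive blocks. The average product estimates $N^{-1}\sum_t\theta_t^j$ with bias $O(\varepsilon\Delta^j)$ and variance $O(B^{1-j}/N)$. The moments $j\le m$ determine the mark (§4.4). So $C\Delta^{-2}\rho^{-(2k-2)}$ samples suffice in both families once $\ell\ge C$.

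## 4 Marked Independence Tests

### 4.1 Hiding a Context

We construct processes by prescribing what an observer should believe. Let $\Theta$ be a finite set of coefficients, and let $L_\theta=dP_\theta/dP_0$. Let $V_t=\varphi_t(V_{t-1},W_t)$ be a running summary of the data, with $V_0$ constant.

Prescribe probability vectors $p_t=p_t(V_{t-1})$ on $\Theta$. Let $Q$ be the law under which $W_t$, given the past data, has $P_0$-density $q_t=\sum_\theta p_t(\theta)L_\theta$. The Bayes update and its projection onto the summary are
$$p_t^+(\theta)=p_t(\theta)\frac{L_\theta(W_t)}{q_t(W_t)},\qquad \bar p_t=\mathbb E_Q[p_t^+\mid V_t].$$

**Lemma 4.1 (Realization).** There is a process with coefficients in $\Theta$ such that, for every $t$, the summary $V_t$ has its $Q$-law, $\theta_t$ has law $p_t$ given $V_{t-1}$, and
$$\Pr(\theta_{t+1}\ne\theta_t\mid V_t)=\tfrac12\|\bar p_t-p_{t+1}\|_1 .$$

*Proof.* Draw $\theta_1\sim p_1$. Suppose that $V_{t-1}$ and $\theta_t$ have the stated joint law. Then $(V_{t-1},W_t)$ has its $Q$-law, and by Bayes' rule $\theta_t$ has law $\bar p_t$ given $V_t$.

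From state $\theta$, leave with probability $(\bar p_t(\theta)-p_{t+1}(\theta))_+/\bar p_t(\theta)$. Choose the destination proportionally to $(p_{t+1}-\bar p_t)_+$. This gives the stated switching probability and the law $p_{t+1}$. ∎

If $V_t$ is the whole history, the data have law $Q$ and $\bar p_t=p_t^+$.

**Example 4.2 (A Persistent True Regime with IID Data).** In the binary family take $\Theta=\{0,\Delta\}$ and $p_t\equiv(\frac12,\frac12)$, with the whole history as summary. The data are exactly IID with law $P_{\Delta/2}$. Yet the link is off half of the time, and it switches with probability only $\Delta/4$ per step. No homogeneity test can detect these regimes.

### 4.2 Necessity

Segments can be much longer than in Example 4.2 if a true regime only has to resemble a weak regime.

**Proposition 4.3 (Impossibility Result).**

(a) In both families, $N^*_{\rm strict}\ge c\,n(\rho)$.

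(b) In the binary family, let $\ell\le c\,\ell_k$. Then there are two infinite processes with the same law of data, whose paths are almost surely admissible for all large $N$, with marks $\mathfrak R$ and $1$ respectively. In particular, $N^*=\infty$.

The proof is in §A. Informally, we follow the beliefs of two observers, only one of whom allows the coefficient zero. Measured in units of $\Delta$, their beliefs agree initially in the first $m-1$ moments.

A discrepancy $h$ in one moment makes the next lower discrepancy move by about $\Delta h$ per step. Confining that motion to a band of width $h'$ costs about $\Delta^2h^2/h'$ switches per step. A budget of $1/\ell$ therefore allows $h'\approx\rho h^2$. Repeating this down to the mean gives the doubly exponential sequence $h_i$. Once $\Delta h$ falls below $1/\ell$, all remaining discrepancies can be cancelled exactly.

### 4.3 A Direct Test

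We estimate $M_j=N^{-1}\sum_t\theta_t^j$ for $1\le j\le m$, using two kinds of scores.

- Let $S=XY$ in the binary family and $S=\frac\pi2\operatorname{sign}(XY)$ in the Gaussian family. Its mean $\tau(\theta)$ is $\theta$ and $\arctan\theta$, respectively.
- In the Gaussian family let $U^{(j)}=\mathrm{He}_j(X)Y^j/j!$, where $\mathrm{He}_j$ is the monic Hermite polynomial. By orthogonality its mean is $\theta^j$. In the binary family we use only $U^{(1)}=XY$.

Fix $0<\varepsilon\le\frac12$ and put
$$z=\varepsilon^2\rho,\qquad g_i=\Delta^i/h_i(z),\qquad b_i=\varepsilon\rho\Delta^{i-2}.$$

**Algorithm 1** (`estimate_moment`, for order $j$)

1. Set $d=\min(r(z),j-1)$. Set the accumulators $\Phi_1,\dots,\Phi_d$ and a running total to zero.
2. For $t=1,\dots,N$:
   - Let the *active stage* $i$ be the largest index with $|\Phi_i|>b_i$, or $0$ if there is none.
   - If $i=0$, set $\psi=1$. Otherwise set $\psi=g_i\operatorname{sign}\Phi_i$ and subtract $\psi$ from $\Phi_i$.
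   - If $i<d$, add $\psi S_t$ to $\Phi_{i+1}$. Otherwise add $\psi U_t^{(j-d)}$ to the total.
3. Return $\hat M_j=\text{total}/N$.

Each passage through an accumulator multiplies by a fresh score and so raises the order of the moment by one. Only the amount stored at the time of a switch can be attributed to the wrong regime. That amount is bounded however the switch was timed.

**Proposition 4.4 (Moment Estimation).** Let $N\ge\Delta^{-2}$, and in the binary family assume $r(z)=m-1$. For every process with almost surely admissible path and every $1\le j\le m$,
$$\mathbb E|\hat M_j-M_j|\le C\Delta^j\Big(\varepsilon+\Delta^2+\sqrt{n(z)/N}\Big),$$
with $C$ independent of $\varepsilon$.

The proof is in §B.

### 4.4 Full Test and Sharp Rates

**Theorem 1 (Critical Persistence).** Consider the binary family.

(a) If $\ell\le c\,\Delta^{-2+2^{3-2k}}$, the mark is not identifiable from infinitely many data points, and $N^*=\infty$.

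(b) If $\ell\ge C\Delta^{-2+2^{3-2k}}$, then
$$N^*\asymp N^*_{\rm strict}\asymp\Delta^{-2}\rho^{-(2^{2k-1}-2)}.$$

**Theorem 2 (Linear Gaussian Models).** In the Gaussian family, for every $\ell\ge1$,
$$N^*\asymp N^*_{\rm strict}\asymp\min_{0\le i\le 2k-2}\Delta^{-2(2k-1-i)}\rho^{-2(2^i-1)}.$$

*Proof of both theorems.* Prop. 4.3 gives Thm. 1(a) and the lower bound $c\,n(\rho)$.

For the upper bound, associate to each mark the probability measures with at most $k$ atoms in $\{0\}\cup\{\gamma\le|u|\le1\}$ whose mass at zero is as in Def. 3.2. Their vectors of first $m$ moments form three compact sets. These sets are disjoint: by the Vandermonde determinant, a signed measure on at most $2k$ points vanishes if its moments of orders $0,\dots,2k-1$ do. Their mutual distances are therefore at least a constant.

Return the mark whose set is nearest to $(\hat M_j/\Delta^j)_{j\le m}$. Take $\varepsilon$ and $\Delta_0$ small. By Prop. 4.4 and Markov's inequality, this test succeeds for all $N\ge Cn(\rho)$.

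In the binary family we also need $r(z)=m-1$, that is, $\varepsilon^2\rho\ge\Delta^{2^{2-m}}$. This holds if $\ell\ge\varepsilon^{-2}\ell_k$ and $\Delta_0$ is small. In that case $r(\rho)=m-1$ too, so $n(\rho)=\Delta^{-2}\rho^{2-2^m}$. ∎

Above the threshold, the exponent of $1/\rho$ is $6,\ 30,\ 126$ for $k=2,3,4$. Without feedback it is at most $2,\ 4,\ 6$. In the Gaussian family, persistence up to $1/\Delta$ does not improve the order of the sample-size at all.

### 4.5 The Univariate Problem

The weak-regime test of [1, §5.2] applies a dependence score to consecutive blocks of a fixed size $B$. It then examines the distribution of the resulting values. Call a score *symmetric* if it ignores the order of the data points in a block, as sample correlation does.

**Theorem 3 (Block Scores).** In the binary family, let $\ell\le c\,\Delta^{-2}/\sqrt{\log(1/\Delta)}$. For every $B\ge1$ there are two infinite processes, with coefficients in $\{0,\Delta\}$ and $\{-\Delta/2,\Delta/2\}$ respectively, such that almost surely:

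1. their paths are admissible for all large $N$, with marks $\mathfrak R$ and $1$;
2. for every symmetric score, the empirical distributions of the block scores converge to the same limit under both processes.

The proof is in §C. For two regimes this reduction thus needs segments almost long enough to be classified one by one, while Algorithm 1 needs only $\ell\ge C\Delta^{-3/2}$.

## 5 Conclusion

Marked independence can be tested directly under feedback, with segments too short to be classified individually. The possible gain has a sharp limit, and it shrinks rapidly as one test encounters more regimes.

**Limitations:** The lower bounds use carefully tuned feedback, so they describe the worst case. Thm. 1(a) and Thm. 3 constrain only the mean segment length. The upper bounds concern an unconditional test with coefficients on one known scale, and the constants are not optimized.

**Strengths:** The bounds in Thms. 1 and 2 match without logarithmic factors and apply to all methods. The moment estimates need one pass over the data and no model of how the context evolves.

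## A Details on the Impossibility Result

### A.1 Notations

Define the envelope
$$G(w)=1+\sup_{|\theta|\le\Delta_0}\Big(L_\theta(w)^{-1}+\sum_{s=0}^m|\partial_\theta^sL_\theta(w)|\Big).$$
In the binary family $G$ is bounded. In the Gaussian family $L_\theta(x,y)=e^{\theta xy-\theta^2x^2/2}$, so $G(w)\le C(1+|w|)^{2m}e^{\Delta_0|w|^2}$. Every mixture $q$ of these likelihood ratios satisfies $1/G\le q\le G$.

We write $\Gamma$ for any function $CG^C$ with $C$ depending only on $k$. Only finitely many such functions occur. Put $\nu=2^{m+1}$, and take $\Delta_0$ small enough that they all satisfy $\int\Gamma^\nu q\,dP_0\le C$.

### A.2 Construction

For $j=-k+1,\dots,k$ let
$$u_j=j/k,\qquad \omega_j=2^{1-m}\binom m{j+k-1}.$$
The *even* model uses the $k$ coefficients $\Delta u_j$ with $j$ even, which include zero. The *odd* model uses the other $k$. Both satisfy condition 1 of Def. 3.2.

Each half of $\omega$ is a probability vector. Moreover $1/k\le\omega_0\le3/4$, because $\omega_0$ is a largest weight and $\omega_0=2\binom{2k}k4^{-k}$ decreases in $k$.

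Let $\mathcal A$ be the affine space of vectors $p\in\mathbb R^{2k}$ whose even and odd halves each sum to one. Define the moment discrepancies
$$D_i(p)=\sum_j(-1)^ju_j^i\,p_j .$$
Then $D_0=0$ on $\mathcal A$. Also $D_i(\omega)=0$ for $i<m$, since an $m$-th difference annihilates polynomials of lower degree.

By the Vandermonde determinant, the common kernel of $D_0,\dots,D_{m-1}$ is spanned by $\omega$. No non-zero multiple of $\omega$ has halves summing to zero, and $\dim\mathcal A=m-1$. So $(D_1,\dots,D_{m-1})$ is an affine bijection from $\mathcal A$ to $\mathbb R^{m-1}$, and
$$\|p-p'\|_1\le C\sum_{i=1}^{m-1}|D_i(p)-D_i(p')|\qquad(p,p'\in\mathcal A). \tag{2}$$

Let $A$ be a large constant, chosen in §A.5. Until then, $C$ does not depend on $A$. Assume $\rho\le A^{-2}$, and put
$$z=A\rho\le1/A,\qquad r=r(z),\qquad \beta=\Delta^2/z=1/(A\ell).$$
Define the band widths
$$H_i=h_{m-i}(z)\ \text{ for } m-r\le i\le m,\qquad H_i=0\ \text{ for } 0\le i<m-r.$$

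Start from $p_1=\omega$. Obtain $p_t^+$ by applying the Bayes update for $W_t$ to each half of $p_t$ separately. Let $p_{t+1}\in\mathcal A$ be the vector whose $D_i$ equals $D_i(p_t^+)$ clipped to $[-H_i,H_i]$, for $1\le i<m$.

Since $H_i\le z$ for $i<m$, inequality (2) gives $\|p_t-\omega\|_1\le C/A$. For large $A$, all entries of $p_t$ are therefore at least $2^{-m}$.

Apply Lemma 4.1 to each half, with the whole history as summary. This gives two processes, with data laws $Q^e,Q^o$ and predictive densities $q_t^e,q_t^o$.

### A.3 Distance and Switching Cost

For $0\le i<m$ let $\sigma_i=\max_{1\le s\le m-i}\Delta^sH_{i+s}$. By (1) and the definition of $r$, we have $\Delta H_{i+1}\le H_i$ for $m-r\le i<m$. Hence
$$\sigma_i=\Delta^{m-r-i}h_r\ \text{ for } i<m-r,\qquad \sigma_i=\Delta H_{i+1}\ \text{ for } i\ge m-r.$$
It follows that
$$n(z)^{-1/2}=\sigma_0\le\sigma_i\le\Delta,\qquad \Delta H_i\le\sigma_i. \tag{3}$$
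For $1\le i<m$ we also have
$$H_i>0\ \Rightarrow\ \sigma_i\le H_i\ \text{ and }\ \sigma_i^2/H_i=\beta;\qquad H_i=0\ \Rightarrow\ \sigma_i\le\beta. \tag{4}$$
The first implication follows from (1). In the second case $r<m-1$, so $zh_r=z^{2^r}<\Delta$ and $\sigma_i\le\Delta h_r<\beta$.

**Lemma A.1 (One Step).** Let $\xi_{i,t}=D_i(p_t^+)-D_i(p_t)$ for $1\le i<m$. For every history,
$$|q^e_t-q^o_t|\le\Gamma\sigma_0,\qquad|\xi_{i,t}|\le\Gamma(W_t)\,\sigma_i.$$
Under either law, $|\mathbb E[\xi_{i,t}\mid W_{<t}]|\le C\beta$.

*Proof.* Drop the index $t$, and put $\Lambda_i=\sum_j(-1)^ju_j^ip_jL_{\Delta u_j}$. Expand $L_\theta$ at zero to order $m-i-1$. The term of order $s$ contains the factor $\Delta^sD_{i+s}(p)$, and the total remainder is at most $2G\Delta^{m-i}$. Since $H_m=1$,
$$|\Lambda_i-D_i(p)|\le\Gamma\sigma_i\qquad(0\le i<m).$$
As $\Lambda_0=q^e-q^o$, this proves the first bound.

Let $\mu^e,\mu^o$ be the $i$-th moments of $u$ under the two halves of $p$. Let $\mu^{e+},\mu^{o+}$ be their Bayes updates. From $\Lambda_i=q^e\mu^{e+}-q^o\mu^{o+}$ we obtain
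$$q^e\xi_i=(\Lambda_i-D_i(p))-(q^e-1)D_i(p)-\Lambda_0\mu^{o+}.$$
The second bound follows from (3), $|q^e-1|\le\Delta G$, $|\mu^{o+}|\le1$ and $q^e\ge1/G$.

A Bayes update is unbiased under its own predictive density. Therefore
$$\int\xi_i\,q^e\,dP_0=-\int(\mu^{o+}-\mu^o)\Lambda_0\,dP_0 .$$
Since $|\mu^{o+}-\mu^o|\le\Delta\Gamma$, its absolute value is at most $C\Delta\sigma_0\le C\Delta^2\le C\beta$. The argument for $q^o$ is symmetric. ∎

Bounding each conditional Kullback–Leibler divergence by the $\chi^2$-divergence gives, for $N'$ data points,
$$\mathrm{KL}(Q^e\|Q^o)\le CN'\sigma_0^2=CN'/n(z). \tag{5}$$

**Lemma A.2 (Switching Cost).** Put $v_t=\|p_t^+-p_{t+1}\|_1$. Under either law, for every interval $I$ of at most $\ell$ times,
$$\sum_{t\in I}v_t\le C/A+\Xi_I,$$
where $\Xi_I$ is a sum of $|I|$ martingale differences with $L^\nu$-norms at most $C\Delta$. In particular, the expected number of switches in $I$ is at most $C/A$.

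*Proof.* Let $c_{i,t}=(|D_i(p_t^+)|-H_i)_+$. By (2), $v_t\le C\sum_ic_{i,t}$.

If $H_i=0$, set $\zeta_{i,t}=c_{i,t}=|\xi_{i,t}|$. If $H_i>0$, clipping gives
$$D_i(p_{t+1})^2\le\big(D_i(p_t)+\xi_{i,t}\big)^2-2H_ic_{i,t}.$$
Summing over $I$ yields
$$\sum_{t\in I}c_{i,t}\le\frac{H_i}2+\sum_{t\in I}\zeta_{i,t},\qquad \zeta_{i,t}=\frac{2D_i(p_t)\xi_{i,t}+\xi_{i,t}^2}{2H_i}.$$

In both cases, Lemma A.1 with (3) and (4) gives $|\zeta_{i,t}|\le\Delta\Gamma(W_t)$ and $\mathbb E[\zeta_{i,t}\mid W_{<t}]\le C\beta$. Subtract the conditional means, and use $\beta\ell=1/A$ and $H_i\le1/A$. ∎

### A.4 Minimum Segment Length

**Lemma A.3 (Spacing).** Let $A$ be large and $N'\le n(z)$. Both processes can be realized on $N'$ steps so that, with probability at least $1-C\rho$, any two switches are at least $\ell$ apart. The conclusions of Lemma 4.1 remain valid.

*Proof.* Fix one of the two models. Call the process *locked* at $t$ if it switched at some time in $(t-\ell,t)$. Define recursively
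$$\lambda_t(j)=\Pr(\theta_t=\Delta u_j\text{ and locked at }t\mid W_{\le t}).$$

If $\lambda_t(j)\le p_{t+1}(j)$ for all $j$, leave state $j$ only when unlocked, and then with probability
$$\frac{(p_t^+(j)-p_{t+1}(j))_+}{p_t^+(j)-\lambda_t(j)}\le1 .$$
Otherwise use the original rule. Given the data, either rule moves the same mass between states. So Lemma 4.1 still holds, and the data law is unchanged. It suffices to show that all $\lambda_t(j)$ are at most $2^{-m}$ with the stated probability.

Decompose the locked event according to the last switch time $s$. Given $W_{\le s}$, a switch into $j$ at $s$ has probability at most $v_s$. Each later observation multiplies this mass by its Bayes factor, and further switching only removes mass. Thus
$$\lambda_t(j)\le\sum_{t-\ell<s<t}v_s\prod_{s<s'\le t}\frac{L_{\Delta u_j}(W_{s'})}{q_{s'}(W_{s'})}. \tag{6}$$
The logarithm of each factor is at most $\Delta\Gamma$ in absolute value. By Jensen's inequality, its conditional mean is non-positive.

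The Burkholder, Doob and Minkowski inequalities [14, Ch. 2] give, for martingale differences $e_s$,
$$\Big\|\max_t\Big|\sum_{s\le t}e_s\Big|\Big\|_\nu\le C_\nu\Big(\sum_s\|e_s\|_\nu^2\Big)^{1/2}.$$

Cut time into consecutive windows of length $\ell$, the last possibly shorter. Call a window $I$ *good* if $|\Xi_I|\le2^{-m-4}$ and, for every $j$, all partial sums of the centered log-factors in $I$ lie in $[-\frac14,\frac14]$. By Markov's inequality, a window is bad with probability at most
$$C(\ell\Delta^2)^{\nu/2}=C\rho^{2^m}.$$
Since $N'\le n(\rho)\le\Delta^{-2}\rho^{2-2^m}$, there are at most $2\rho^{1-2^m}$ windows. So all are good with probability at least $1-C\rho$.

Each sum or product in (6) meets at most two windows. If all windows are good, each product is at most $e$, and for large $A$
$$\lambda_t(j)\le2e\,(C/A+2^{-m-4})\le2^{-m}.\qquad∎$$

### A.5 Proof of Proposition 4.3

We first note that rare violations of admissibility can be repaired. Suppose a process with finitely many coefficients is admissible with mark $T$ with probability at least $0.95$. Follow it until the next coefficient would prevent any admissible completion with mark $T$. From then on, follow a fixed admissible completion.

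This decision uses only the past. The new process is almost surely admissible with mark $T$, and the data law changes by at most $0.05$ in total variation. The same argument applies to strict admissibility.

**Part (a).** Suppose first that $\rho\le\rho_0$, for a small constant $\rho_0\le A^{-2}$. For each model, concatenate $K=1600k^2$ independent copies of the process in Lemma A.3. Give each copy length $N'=\lfloor c_0n(z)\rfloor$, and put $N=KN'$.

By (5) and Pinsker's inequality, a small $c_0\le1$ makes the total variation between the two data laws at most $0.1$. Since $n(z)\ge\Delta^{-2}=\ell/\rho$, a small $\rho_0$ ensures $N'\ge A\ell$. Three conditions remain to be checked.

- *Number of switches.* By Lemma A.2, the expected number, including switches between copies, is at most $CN/(A\ell)$. It exceeds $N/\ell$ with probability at most $C/A$.
- *Fraction of zeros.* The odd model has no zeros. In the even model the expected fraction is within $C/A$ of $\omega_0$. For large $A$ it therefore lies at least $1/(8k)$ inside $[a,1-a]$. Its variance is at most $1/(4K)$, so it leaves that interval with probability at most $0.01$.
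- *Spacing.* A failure requires a failure within a copy, or a switch within $\ell$ steps of either end of a copy. This has probability at most $CK(\rho+1/A)$.

Choose $A$ large and then $\rho_0$ small. Each process is then strictly admissible, with marks $\mathfrak R$ and $1$ respectively, with probability at least $0.95$. After repair, their total variation is at most $0.2$. The two error probabilities of any test thus sum to at least $0.8>2/3$. Hence $N^*_{\rm strict}>N\ge c\,n(\rho)$.

If $\rho>\rho_0$, then $n(\rho)\le C\Delta^{-2}$. The constant paths $\theta\equiv\Delta$ and $\theta\equiv0$ have divergence at most $N\Delta^2$, which gives the claim.

**Part (b).** Let $\ell\le A^{-2}\ell_k$. Then $\rho\le A^{-2}$ and $z<\Delta^{2^{2-m}}$. So $r<m-1$ and $H_1=0$. In the binary family,
$$q_t^e(x,y)-q_t^o(x,y)=\Delta D_1(p_t)\,xy=0,$$
and therefore $Q^e=Q^o$.

For each model, concatenate infinitely many independent copies of the process from §A.2, each of length $\lceil A\ell\rceil$. The data laws remain equal. By the strong law of large numbers, the switching frequency converges to at most $C/(A\ell)<1/\ell$. The fraction of zeros in the even model converges to an interior point of $[a,1-a]$.

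Both paths are thus almost surely admissible for all large $N$. Repairing them at any sufficiently large $N$ shows that $N^*=\infty$. ∎

## B Details on the Direct Test

*Proof of Proposition 4.4.* Here $z=\varepsilon^2\rho$ and $r=r(z)$. In both families,
$$|S|\le2,\qquad|\tau(\theta)|\le|\theta|,\qquad|\tau(\theta)-\theta|\le|\theta|^3,$$
and the scores $U$ have bounded second moments. In the binary family $r=m-1$, so only $U^{(1)}$ is used.

For $1\le i\le r$, equation (1) gives $g_i/g_{i-1}=\Delta/z^{2^{i-1}}\le1$, and hence
$$g_i\le g_{i-1}\le\varepsilon b_i,\qquad g_{i-1}^2=\varepsilon b_ig_i,\qquad \Delta g_{i-1}\le\varepsilon g_i. \tag{7}$$

Let $\psi_{i,t}$ be the weight used at time $t$ if stage $i$ is active, and zero otherwise. It is $\mathcal F_{t-1}$-measurable and at most $g_i$ in absolute value. The accumulators satisfy
$$\Phi_{i,t+1}-\Phi_{i,t}=\psi_{i-1,t}S_t-\psi_{i,t}. \tag{8}$$

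**The accumulators are bounded.** Accumulator $i$ receives a deposit only when stage $i-1$ is active, which requires $|\Phi_i|\le b_i$. Withdrawals decrease $|\Phi_i|$. So $|\Phi_i|\le b_i+2g_{i-1}\le2b_i$ at all times.

**Stage zero is active most of the time.** Let $N_i$ count the times at which stage $i$ is active. Each withdrawal decreases $\Phi_i^2$ by at least $b_ig_i$. By (7), each deposit increases it, in conditional mean, by at most
$$2b_ig_{i-1}\Delta+4g_{i-1}^2\le6\varepsilon b_ig_i.$$
Since $\Phi_i^2$ starts at zero and stays non-negative, $\mathbb EN_i\le6\varepsilon N$ for $i\ge1$. Hence $\mathbb E(N-N_0)\le6m\varepsilon N$.

**Each stage preserves the target.** For $0\le i\le d$ define
$$f_i(\theta)=\tau(\theta)^{d-i}\theta^{j-d},\qquad T_i=\sum_t\psi_{i,t}f_i(\theta_t).$$
Then $|f_i(\theta_t)|\le\Delta^{j-i}$. The previous step gives
$$\mathbb E|T_0-NM_j|\le CN\Delta^j(\varepsilon+\Delta^2).$$
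For $1\le i\le d$, equation (8) and $f_{i-1}=\tau f_i$ give
$$T_{i-1}-T_i=\sum_tf_i(\theta_t)(\Phi_{i,t+1}-\Phi_{i,t})-\sum_t\psi_{i-1,t}f_i(\theta_t)\big(S_t-\tau(\theta_t)\big).$$

The first sum telescopes on every segment. There are at most $N/\ell+1\le2N\Delta^2/\rho$ segments. So its absolute value is at most
$$4b_i\Delta^{j-i}\cdot2N\Delta^2/\rho=8\varepsilon N\Delta^j.$$

The second sum is a martingale with $L^2$-norm at most $2\Delta^j\sqrt N/(\Delta h_{i-1})$. Likewise, $N\hat M_j-T_d$ is a martingale with $L^2$-norm at most
$$Cg_d\sqrt N=C\Delta^j\sqrt N/(\Delta^{j-d}h_d).$$
Since $d\le r$ and $1\le j-d\le m-r$, both denominators are at least $\Delta^{m-r}h_r=n(z)^{-1/2}$. Adding the errors proves the claim. ∎

## C Details on the Univariate Problem

*Proof of Theorem 3.* A distribution on two points $d_0,\ d_1=d_0+\Delta$ is determined by its mean $\mu$. Two such distributions have total variation $|\mu-\mu'|/\Delta$. After observing $S=XY$, the Bayes update of the mean is
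$$\mu+(\mu-d_0)(d_1-\mu)\frac S{1+\mu S}. \tag{9}$$
Put $\mu_0=\Delta/4$. The update for $\{-\Delta/2,\Delta/2\}$ minus the update for $\{0,\Delta\}$ equals
$$-\Delta(\mu-\mu_0)\frac S{1+\mu S}. \tag{10}$$

Within one block let $Z_t=S_1+\dots+S_t$. We apply Lemma 4.1 to both coefficient sets, prescribing the same mean $\mu_t$ for $\theta_{t+1}$. Both then have the same auxiliary law $Q$. Put $B_0=c_1\Delta^{-2}/\log(1/\Delta)$ for a small constant $c_1$.

**Long blocks ($B>B_0$).** Take $\mu_t\equiv\mu_0$ and $V_t=Z_t$. Under $Q$ the $S_t$ are IID, so $\mathbb E[S_t\mid Z_t]=Z_t/t$. Also $S/(1+\mu S)=(S-\mu)/(1-\mu^2)$. By (9), the switching probability at $t$ is at most
$$C\Delta\,\mathbb E|Z_t/t-\mu_0|\le C\Delta/\sqrt t.$$
Its average over the block is at most $C\Delta/\sqrt B\le C\Delta^2\sqrt{\log(1/\Delta)}$.

**Short blocks ($B\le B_0$).** Let $\tilde Q$ be the law obtained by drawing one coefficient from $\{0,\Delta\}$, with mean $\mu_0$, and holding it fixed. Its posterior mean $\tilde\mu_t$ is a function of $(t,Z_t)$. It is a $\tilde Q$-martingale with increments at most $C\Delta^2$.

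Let $t_*$ be the first time with $|\tilde\mu_t-\mu_0|>\Delta/8$. Take $\mu_t=\tilde\mu_{\min(t,t_*)}$ and $V_t=(Z_t,\mu_t)$. For small $\Delta_0$ we have $\mu_t\in[0,\Delta/2]$, so this mean is feasible for both coefficient sets.

The laws $Q$ and $\tilde Q$ agree up to time $t_*$. For small $c_1$, Azuma's inequality for the stopped martingale gives
$$\Pr(t_*\le B)\le2e^{-c/(B\Delta^2)}\le2\Delta.$$

Let $\delta_t$ be the update (9) of $\mu_{t-1}$, minus $\mu_t$. The switching probability at $t$ is $\Delta^{-1}\mathbb E_Q|\mathbb E_Q[\delta_t\mid V_t]|$, and $|\delta_t|\le C\Delta^2$. The event $\{t_*\le t\}$ is determined by $V_t$ and contributes at most $C\Delta^2$.

On its complement, $\delta_t=0$ for the set $\{0,\Delta\}$. For the other set, (10) gives
$$\delta_t=-\Delta(\tilde\mu_t-\mu_0)S_t+O(\Delta^3).$$
On this event $V_t$ is a function of $Z_t$, so the remaining contribution is at most
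$$\sum_y\big|\mathbb E_{\tilde Q}\big[(\tilde\mu_t-\mu_0)S_t;\ Z_t=y,\ t_*>t\big]\big|+C\Delta^2.$$
Dropping the restriction $t_*>t$ changes the sum by at most $\Delta\Pr(t_*\le B)\le2\Delta^2$. Since $\tilde Q$ is exchangeable, the unrestricted sum equals
$$\mathbb E_{\tilde Q}\big[|\tilde\mu_t-\mu_0|\,|Z_t/t|\big]\le C\Delta^2\sqrt t\,\big(t^{-1/2}+\Delta\big)\le C\Delta^2.$$
Here we used Cauchy–Schwarz and $t\Delta^2\le1$. Each switching probability is therefore at most $C\Delta^2$.

**Joining the blocks.** In both cases $\mu_t$ is a $Q$-martingale. Hence $\theta_1,\dots,\theta_{B+1}$ all have the same marginal law, with mean $\Delta/4$. Start the next block from $\theta_{B+1}$, redrawing it from that law with probability $\Delta^2$, and reset the summary.

The starting coefficients form a stationary irreducible two-state Markov chain, so the sequence of blocks is stationary and ergodic. The long-run switching frequency is at most $C\Delta^2\sqrt{\log(1/\Delta)}<1/\ell$. The long-run fraction of zeros is $3/4$ in the first process and $0$ in the second. This proves the first claim.

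By Lemma 4.1, $Z_B$ has the same law in both processes. Under every $P_\theta$, the variable $X$ is uniform and independent of $S$, and the switching rules use the data only through the $S_t$. So the $X_t$ are IID and independent of the sequence $(S_t)$.

The law of the four cell counts of a block is therefore determined by the law of $Z_B$. Every symmetric score is a function of these counts, and the ergodic theorem gives the second claim. ∎
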